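# The Minimax Regret of Nearly Deterministic Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of Liu and Su (2022) for kernelized Q-learning has three parts, governed by a norm bound $\rho$, an approximation error $\epsilon$ and a sub-Gaussian stochasticity parameter $\sigma$. For the linear kernel in dimension $d$, we determine how far each part can be improved by any algorithm. Our lower bound is matched up to logarithmic factors, in all parameters at once, when $T\ge\max\{d^2,1/(1-\gamma)\}$. For fixed $\rho$ it is matched for every $T\ge1/(1-\gamma)$.

The answer depends on $\sigma$ only through $q=\min\{e^{-2/\sigma^2},1-\gamma\}$, and the part involving $\rho$ does not grow with $T$. It also contains an unexpected term $q^3d^2$, the cost of finding one nearly deterministic transition among rare random ones. At $\sigma=1$ we obtain the optimal regret of discounted linear MDPs with no burn-in term.

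## 1 Introduction

Many control problems are deterministic or nearly so, and a regret bound should improve when they are. Liu and Su (2022) build this into their analysis of kernelized Q-learning (KQL). They assume that every function of the next state bounded by $1$ is $\sigma$-sub-Gaussian, and that the transition operator is $\epsilon$-close to an operator of norm at most $\rho$ from bounded functions into a kernel space. Write $H=1/(1-\gamma)$. For the linear kernel with unit regularization, their bound is

$$\widetilde{\mathcal O}\Big(H^{5/2}\big(\rho\sqrt{dT}+\epsilon dT+\sigma d^{3/2}\sqrt T\big)\Big).\tag{1}$$

They single out the case $\sigma=\epsilon=0$ and use it to tune their experiments.

We ask what the best possible bound is under the same assumptions. Put

$$q=\min\{e^{-2/\sigma^2},\,1/H\},\qquad L=\min\{\rho^2,\,d,\,H\}.$$

We prove a lower bound (Theorem 6.1) of order

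$$\min\Big\{T,\ \ (d+q^3d^2)L+\epsilon\sqrt d\,T+H\min\big\{qT,\ d\sqrt{qT}+\epsilon\sqrt d\,T\big\}\Big\},$$

and we match it in the ranges given in the abstract (Theorem 6.2 and Corollary 6.3).

Two observations explain the shape of this formula. First, sub-Gaussianity of *all* bounded functions forces each state-action pair to have a typical successor, which is missed with probability $\mathcal O(e^{-2/\sigma^2})$. Second, the norm bound allows only $\mathcal O(\rho^2)$ states to be typical successors.

Most of the work goes into two further points. One is the cubic term. Its lower bound hides a good action in a random code and controls an adaptive learner through log-concavity. Its upper bound shows that only $\exp(\widetilde{\mathcal O}(1+q^2d))$ actions ever have to be classified from data. The other point is an upper bound that is optimal in $d$ and $H$ from the moment sublinear regret becomes possible. For this we test value functions with eligibility traces whose decay rate follows the observed noise.

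## 2 Related Work

### 2.1 Reinforcement Learning

The notion of regret used here is due to Liu and Su (2021). For linear *mixture* MDPs, Zhou, He and Gu (2021) proved a lower bound equal to $d\sqrt{HT}$ in our normalization, and Zhou, Gu and Szepesvári (2021) matched it. We adapt their two-state instance. Their upper bound uses a model with $d$ unknown parameters and does not apply to linear MDPs.

For episodic linear MDPs (Jin et al., 2020), the optimal leading term is known (Agarwal et al., 2023; He et al., 2023). It comes with a polynomial burn-in term, which is $d^7H^8$ in the latter work. In the infinite-horizon setting, the algorithms of Hong and Tewari (2025) and Moulin et al. (2025) have regret growing as $d^{3/2}\sqrt T$. Hu and Simchi-Levi (2026) determine the exponent of $T$ for episodic Sobolev kernel models, with the other parameters fixed.

Regret independent of $T$ in deterministic episodic systems goes back to Wen and Van Roy (2017). Variance-dependent bounds interpolate between deterministic and stochastic problems for tabular MDPs (Zanette and Brunskill, 2019; Zamir et al., 2026) and linear mixtures (Zhao et al., 2023). We know of no earlier result that identifies the dependence on $\rho$, the interaction of $\epsilon$ with the noise level, or the cubic term.

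Our algorithms borrow several ideas. The first combines R-max (Brafman and Tennenholtz, 2002) with selective linear regression (Strehl and Littman, 2007). The second uses:

- global optimism (Zanette et al., 2020) and geometric episodes (Xu et al., 2024);
- traces as instruments (Boyan, 2002) and clipped test functions (Zhang et al., 2021);
- the law of total variance (Lattimore and Hutter, 2012) and eluder counting (Russo and Van Roy, 2013).

### 2.2 Bandits

The rate $d\sqrt T$ for linear bandits is due to Dani et al. (2008). The amplification of $\epsilon$ by $\sqrt d$ is due to Du et al. (2020) and Lattimore et al. (2020), whose nearly orthogonal actions we reuse. In their examples, misspecification erases all information about the hidden action. Our cubic term arises at $\epsilon=0$, where every action reveals some of it. The comparison of a random code with its generating distribution in Appendix A follows the idea of channel resolvability (Han and Verdú, 1993).

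## 3 Preliminaries

We write $c,C$ for positive absolute constants and $\|x\|_W=\sqrt{x^\top Wx}$. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides powers of $\ln(d\rho T)$ and nothing else. The lemmas of Sections 3 and 4 are proved in Appendices A and B.

**Fact 3.1.** Let $y_t\in[0,1]$ be adapted, and let $X_t$ be martingale differences with $|X_t|\le1/\kappa$. Write $\mathbb E_t$ for expectation given the past. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-x}$:

- (I) $\sum y_t\le2\sum\mathbb E_ty_t+x$.
- (II) $\sum\mathbb E_ty_t\le2\sum y_t+2x$.
- (III) $\sum X_t\le\kappa\sum\mathbb E_tX_t^2+x/\kappa$.

These follow from Ville's inequality, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and $e^y\le1+y+y^2$ on $[-1,1]$.

### 3.1 Sub-Gaussian Distributions

Call a distribution on a finite set *$\sigma$-sub-Gaussian* if $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{\sigma^2t^2/2}$ for all real $t$ and all $\|f\|_\infty\le1$. Let $q_\sigma=e^{-2/\sigma^2}$, with $q_0=0$, and let $\bar q=10q_\sigma$.

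**Lemma 3.2.** Let $\sigma\in[0,1]$.

- (I) A distribution with an atom of mass at least $1-q_\sigma$ is $\sigma$-sub-Gaussian.
- (II) If $q_\sigma\le1/40$, every $\sigma$-sub-Gaussian distribution has an atom of mass at least $1-\bar q$.

Consequently, for every $\sigma$, a function with range of length $R$ has variance at most $\bar qR^2$ under a $\sigma$-sub-Gaussian distribution.

### 3.2 Triangular Systems

In the next two lemmas, $R\ge1$ and $\phi_i,w_i\in\mathbb R^d$ satisfy $\|\phi_i\|\le1$, $\|w_i\|\le R$ and $|\langle w_i,\phi_i\rangle|\ge1$ for $i\le N$. The first lemma is the usual determinant argument. The second combines it with the tensor-power method of Alon (2009).

**Lemma 3.3.** If $\sum_{j<i}\langle w_i,\phi_j\rangle^2\le1$ for all $i$, then $N\le3d\ln(1+NR^2)$.

**Lemma 3.4.** If $0<\eta\le1/4$ and $|\langle w_i,\phi_j\rangle|\le\eta$ for all $j<i$, then

$$\ln N\le2\big\lceil12\eta^2d+10+\ln(R/\eta)\big\rceil\ln(1/\eta).$$

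### 3.3 A Hidden Action

The following search problem is the source of the cubic term.

**Lemma 3.5.** There are $c,C>0$ with the following property. If $q\le e^{-2}$ and $q^3k\ge C$, there are $v_1,\dots,v_N\in\mathbb R^k$ with

$$\big|\langle v_i,v_j\rangle-\mathbf 1\{i=j\}\big|\le q/4\quad\text{for all }i,j,\tag{2}$$

for which this game is hard. An index $J$ is drawn uniformly, and each play of an action $a\le N$ returns an independent bit with mean $q/2+(1-q)\langle v_J,v_a\rangle$. Every learner, even one that knows the vectors, fails with probability at least $1/2$ to play $J$ in the first $cq^3k^2$ rounds.

## 4 Setup

We use the model of Liu and Su (2022) with a linear kernel. The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. Each pair $x=(s,a)$ has a feature $\phi(x)\in\mathbb R^d$ with norm in $[1/2,1]$, a deterministic reward $r_*(x)\in[0,1]$, and a $\sigma$-sub-Gaussian next-state distribution $P(\cdot\mid x)$.

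There are a vector $\theta_r$ and a linear map $M:\mathbb R^{\mathcal S}\to\mathbb R^d$ such that, for all $x$ and all $\|f\|_\infty\le1$,

$$\|\theta_r\|\le\rho,\qquad\|Mf\|\le\rho,\qquad|r_*(x)-\langle\theta_r,\phi(x)\rangle|\le\epsilon,\qquad|Pf(x)-\langle Mf,\phi(x)\rangle|\le\epsilon.$$

The learner knows $\phi$ and the parameters $d,\rho,\epsilon,\sigma,\gamma,T$. It follows one infinite trajectory $x_t=(s_t,a_t)$ without resets. Its regret is

$$\mathrm{Regret}_\gamma(T)=(1-\gamma)\sum_{t=1}^T\big(V_*(s_t)-V_t\big),\qquad V_t=\sum_{\tau\ge t}\gamma^{\tau-t}r_*(x_\tau),$$

which is at most $T$. Let $\mathfrak R$ be the infimum over learners of the worst-case expected regret.

We assume $\gamma\ge1/2$, $d\ge16$ and $\rho\ge8$ throughout. Unless stated otherwise, we also assume $T\ge H$.

**Lemma 4.1.** With $\Delta_t=V_*(s_t)-Q_*(x_t)$,

$$\frac13\,\mathbb E\sum_{H/2\le t\le T}\Delta_t\ \le\ \mathbb E\,\mathrm{Regret}_\gamma(T)\ \le\ H+\mathbb E\sum_{t\le T}\Delta_t.$$

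When $q_\sigma\le1/40$, Lemma 3.2 gives each pair $x$ a *typical successor* $g(x)$, with $P(g(x)\mid x)\ge1-\bar q$. We call the states in the range of $g$ *typical*. Step $t$ *deviates* if $s_{t+1}\ne g(x_t)$.

**Lemma 4.2.** If $q_\sigma\le1/40$ and $2\bar q+\epsilon<1$, the number $S$ of typical states satisfies

$$S\le d\qquad\text{and}\qquad S\le\rho^2/(1-2\bar q-\epsilon)^2.$$

**Remark 4.3.** The proof of the second bound works in any Hilbert space, and for any finite set of successors in an infinite state space. Hence a deterministic system with infinitely many successor states satisfies the assumption of Liu and Su for no normalized kernel, no finite $\rho$ and no $\epsilon<1$. This includes the classic control tasks, viewed as continuous systems.

## 5 Algorithms

Algorithm 1 learns only the typical successors and accepts the loss caused by deviations. Algorithm 2 learns to exploit the deviations. Both serve to certify the lower bound, and we do not claim computational efficiency.

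### 5.1 Algorithm 1: Planning Along Typical Successors

Every state is *open* or *closed*. Each pair at a closed state carries predictions $\hat r(x)\in[0,1]$ and $\hat g(x)\in\mathcal S$. Define $\widehat V(s)=H$ at open states, and

$$\widehat V(s)=\max_a\big[\hat r(s,a)+\gamma\widehat V(\hat g(s,a))\big]$$

at closed states. At a closed state, the algorithm plays the first maximizer and updates nothing. At an open state, it plays the action requested by an estimator and passes the outcome to that estimator.

We use two estimators, each with an integer parameter $n$. Fix $\lambda=(100\rho T)^{-2}$. For a list of pairs $x^{(1)},\dots,x^{(m)}$ with features $\phi_i$, let

$$W=\Big(\lambda I+\sum_i\phi_i\phi_i^\top\Big)^{-1},\qquad c_i(x)=\phi_i^\top W\phi(x),\qquad\hat r(x)=\mathrm{clip}_{[0,1]}\sum_ic_i(x)r_*(x^{(i)}).$$

The list is *$n$-greedy* if each entry has $\|\phi_i\|_W^2>1/n$, where $W$ is computed from the entries before it.

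**Pooled estimator.** There is a single list, initially empty. A state is open if one of its pairs has $\|\phi\|_W^2>1/n$. Such a pair is requested and appended to the list. If $y_i$ are the observed successors, then $\hat g(x)$ maximizes $\sum_ic_i(x)\mathbf 1\{y_i=y\}$ over $y$.

**Local estimator.** Each state $s$ has its own maximal $1$-greedy list of pairs at $s$, fixed in advance. The state is open until every entry has been played $n$ times. Let $\bar p_i\in\mathbb R^{\mathcal S}$ be the empirical successor distribution of entry $i$, and let $\hat y_i$ be its mode. The *guess* for $x=(s,a)$ is the index of the largest coordinate of

$$\sum_{i:\,|c_i(x)|>20\bar q}c_i(x)\,\mathbf e_{\hat y_i}\ +\sum_{i:\,|c_i(x)|\le20\bar q}c_i(x)\,\bar p_i.\tag{3}$$

There may be too many actions for all the guesses to be right, so we use as few as possible. The initial candidates are the maps $a\mapsto g'(s,a)$, where $g'$ ranges over the typical-successor maps of all admissible MDPs with features $\phi$. Go through the actions in a fixed order.

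- If the surviving candidates agree on $a$, do nothing.
- Otherwise, consult the guess for $(s,a)$ and delete the candidates that contradict it.

Finally, let $\hat g(s,\cdot)$ be a survivor, or an arbitrary map if none survives.

### 5.2 Algorithm 2: Optimism With Noise-Driven Traces

This algorithm is used when $qT\ge d^2$ and $1/T\le\epsilon\sqrt d\le q$. Put $\xi=\epsilon H\le1$ and $B=qH^2\le H$. Let $\psi$ be the Huber function:

$$\psi(z)=\frac{z^2}{2B}\ \ \text{for }|z|\le B,\qquad\psi(z)=|z|-\frac B2\ \ \text{otherwise.}$$

Let $\mathcal N\ni0$ be a $\xi$-net of the ball of radius $4\rho H$, with $\ln|\mathcal N|=\widetilde{\mathcal O}(d)$. Write $Q_\theta=\langle\theta,\phi\rangle$ and $V_\theta=\max_aQ_\theta(\cdot,a)$, and set

$$\Theta=\{\theta\in\mathcal N:\|\theta\|\le2\rho H,\ \|Q_\theta\|_\infty\le2H\},\qquad\mathcal W=\{w\in\mathcal N:\|Q_w\|_\infty\le6H\},$$

$$\iota=\ln(6T|\mathcal N|^2),\qquad A=9\lceil\log_2(2T^2)\rceil,\qquad\beta=2561H\iota+64\xi^2HT/B.$$

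The first $T$ steps are divided into episodes $I_1,I_2,\dots$, with feature sums $\Phi_j=\sum_{t\in I_j}\phi(x_t)$. For each $(\theta,w)\in\Theta\times\mathcal W$, define the temporal difference, decay rate and trace

$$\delta_t=Q_\theta(x_t)-r_*(x_t)-\gamma V_\theta(s_{t+1}),\qquad\alpha_t=\max\Big\{\frac1H,\frac{\delta_t^2}{16H^2}\Big\},\qquad z_t=Q_w(x_t)+(1-\alpha_{t-1})z_{t-1}.$$

Here $z_0=0$, and $\alpha_t$ is replaced by $1$ at the last step of each episode. Since $|\delta_t|\le4H$, we always have $\alpha_t\le1$. Put $b_t=\psi'(z_t)\in[-1,1]$ and $\Psi=\sum_t\alpha_t\psi(z_t)$, where sums run over completed episodes.

Episode $k$ proceeds as follows.

1. Call $\theta$ *plausible* if $\sum_{t\in I_j}\alpha_t\le A$ for every $j<k$, and $\sum_tb_t\delta_t\le\Psi/4+\beta$ for every $w\in\mathcal W$.
2. Choose a plausible $\theta_k$ that maximizes $V_\theta$ at the current state. If none is plausible, choose any element of $\Theta$.
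3. Let $\mathcal W_k=\{w\in\mathcal W:\sum_{j<k}\psi(\langle w,\Phi_j\rangle)\le4A\beta\}$.
4. Follow the greedy policy $\pi_k$ of $Q_{\theta_k}$. After each step, toss a coin with heads probability $1-\gamma$. End the episode on heads, at time $T$, or when its running feature sum $\Phi$ satisfies $|\langle w,\Phi\rangle|\ge H$ for some $w\in\mathcal W_k$.

After time $T$, the algorithm acts arbitrarily.

## 6 Main Results

Recall that $q=\min\{e^{-2/\sigma^2},1/H\}$ and $L=\min\{\rho^2,d,H\}$. Define

$$F(K)=\min\Big\{T,\ \ KL+\epsilon\sqrt d\,T+H\min\big\{qT,\ d\sqrt{qT}+\epsilon\sqrt d\,T\big\}\Big\}.$$

**Theorem 6.1 (Lower bound).** $\mathfrak R=\widetilde\Omega\big(F(d+q^3d^2)\big)$. When $\epsilon=0$, no logarithmic factor is lost.

**Theorem 6.2 (Upper bound).** $\mathfrak R=\widetilde{\mathcal O}\big(F(\min\{d+qd^2,\ \rho^2(d+q^3d^2)\})\big)$.

If $T\ge d^2$, then $qd^2L\le H\min\{qT,d\sqrt{qT}\}$, so the difference between the two bounds is absorbed. This gives the first case of the next corollary, and the other two cases are immediate.

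**Corollary 6.3 (Minimax regret).** If $T\ge d^2$, or $q\le1/d$, or $\rho$ is bounded by a constant, then

$$\mathfrak R=\widetilde\Theta\big(F(d+q^3d^2)\big).$$

We can now compare the three parts of (1) with the minimax regret.

**The norm bound.** The part $H^{5/2}\rho\sqrt{dT}$ becomes $(d+q^3d^2)L$. This does not grow with $T$. It is quadratic in $\rho$ until $\rho^2$ reaches $\min\{d,H\}$.

**The approximation error.** The part $H^{5/2}\epsilon dT$ becomes $T(\epsilon\sqrt d+H\min\{q,\epsilon\sqrt d\})$. The horizon amplifies misspecification only as far as there is noise to conceal it. In a deterministic MDP it does not amplify it at all.

**The stochasticity.** For large $T$, the part $H^{5/2}\sigma d^{3/2}\sqrt T$ becomes $dH\sqrt{qT}$. Reducing $\sigma$ brings no benefit while $\sigma^2\ge2/\ln H$. Below that threshold, this part falls like $e^{-1/\sigma^2}$, faster than any power of $\sigma$.

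The two extreme values of $\sigma$ give simple statements.

**Corollary 6.4 (Deterministic transitions).** If $\sigma=\epsilon=0$, then for every $T\ge1$,

$$\mathfrak R=\Theta\big(\min\{T,\ d\rho^2,\ d^2,\ dH\}\big).$$

**Corollary 6.5 (Arbitrary transitions).** If $\sigma=1$, then for every $T\ge H$,

$$\mathfrak R=\widetilde\Theta\big(\min\{T,\ d\sqrt{HT}+\epsilon\sqrt d\,HT\}\big).$$

**Remark 6.6.** Fix $\rho$ and $\gamma$, and let $\epsilon=0$. As $T$ grows, the minimax regret passes through four phases:

$$T,\qquad d+q^3d^2,\qquad qT,\qquad d\sqrt{qT}.$$

It is linear, then flat, then linear again, and only then grows like $\sqrt T$. For example, if $q=d^{-1/6}$, it is $\widetilde\Theta(d^{3/2})$ throughout $d^{3/2}\le T\le d^{5/3}$. The natural guess, the deterministic cost $d$ plus $\min\{qT,d\sqrt{qT}\}$, is polynomially too small at the start of this range.

## 7 Where Next

One corner remains open. When $T<d^2$, $q>1/d$ and $\rho$ is large, our bounds on the first term can differ by a factor of up to $\min\{\rho^2,q^{-2}\}$. Closing this gap from above would require sharing samples between states without paying for the adaptivity of the trajectory.

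Several of our hard instances use exponentially many actions, so smaller action sets may allow better rates. It would also be valuable to attain the minimax regret in polynomial time, and to find its counterpart for the Gaussian kernel.

## Appendix A. Proof of Lemma 3.5

Put $N=\lceil e^{c_0q^2k}\rceil$ and $n=\lfloor qk\ln N/200\rfloor$, so that $n\ge cq^3k^2$. Let $\mu,v_1,\dots,v_N$ be independent centered Gaussian vectors with covariance $I/k$.

By Bernstein's inequality, each condition in (2) fails with probability at most $2e^{-c'q^2k}$. Hence (2) holds with probability at least $3/4$ if $c_0$ is small and $C$ is large. Also $k\ge C$, $\ln N\ge c_0k^{1/3}$ and $n\le k^2$. By enlarging $C$, we can therefore make $1/\ln N$ and $n^2\ln N/\sqrt N$ as small as we wish.

It suffices to consider deterministic learners. For an arbitrary hidden vector $u$, modify the game so that playing $a$ *aborts* it if $|\langle u,v_a\rangle|>q/4$. Otherwise it returns $1$ with probability $p_1(u,a)=q/2+(1-q)\langle u,v_a\rangle$, and $0$ with probability $p_0=1-p_1$. In the aborting case, set $p_0=p_1=0$. Both functions are log-concave in $u$. Under (2), the game with $u=v_J$ is the original game, aborted when $J$ is first played.

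For a history $h=(a_1,y_1,\dots,a_t,y_t)$, define

$$\mathcal L_h(u)=\prod_{i\le t}p_{y_i}(u,a_i),\qquad Z_h=\mathbb E_\mu\mathcal L_h(\mu)>0.$$

Say that $u$ is *exposed at $h$* if $\mathcal L_h(u)\ge\sqrt NZ_h$ and no proper prefix of $h$ has this property.

**Step 1: a Gaussian hidden vector is rarely exposed.** Fix vectors satisfying (2), and play against $u=\mu$. Let $X_t=\ln(\mathcal L_h(\mu)/Z_h)$, where $h$ is the history after $t$ rounds. We freeze $X_t$ when the game aborts.

Given $h$ and the next action $a$, let $\kappa$ be the posterior probability of aborting. Let $\nu$ be the posterior conditioned on not aborting, and let $\bar p_y=\int p_y\,d\nu$. On outcome $y$, the increment of $X$ is

$$\ln\frac{p_y(\mu,a)}{(1-\kappa)\bar p_y}.$$

It follows that, conditionally on $\mu$, the process $X_t$ is a submartingale and $e^{-X_t}$ is a supermartingale.

The density of $\nu$ is $e^{-k\|u\|^2/2}$ times a log-concave function. For such densities, the inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}_\nu\langle u,v\rangle\le\|v\|^2/k$ for every $v$. We have $\|v_a\|^2\le2$ and $\bar p_0\bar p_1\ge q/8$. Bounding relative entropy by $\chi^2$-divergence, the expected increment given $h$ is at most

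$$\frac{\mathrm{Var}_\nu(p_1)}{\bar p_0\bar p_1}+(1-\kappa)\ln\frac1{1-\kappa}\le\frac{16}{qk}+\kappa.$$

The game aborts at most once, so the terms $\kappa$ have expected sum at most $1$. Hence $\mathbb EX_n\le16n/(qk)+1$. Moreover $\mathbb E(X_n)_-\le\mathbb Ee^{-X_n}\le1$. Doob's maximal inequality gives

$$\Pr(\mu\text{ is exposed within }n\text{ rounds})\le\frac{16n/(qk)+2}{\frac12\ln N}\le\frac15.\tag{4}$$

**Step 2: the code imitates the Gaussian on every history.** For a nonempty history $h$, let $h^-$ be $h$ without its last round, and put

$$G_h(u)=\mathcal L_h(u)\,\mathbf 1\{u\text{ is exposed at }h\}.$$

Then $0\le G_h\le\sqrt NZ_{h^-}$. The function $G_h$ depends only on the at most $n$ vectors whose indices occur in $h$. Conditionally on these, the other $v_j$ are independent copies of $\mu$.

Apply Fact 3.1(I) to those other vectors with $x=3n\ln N$, and take a union bound over the at most $2(2N)^n$ histories of length at most $n$. With probability at least $3/4$, every such history satisfies

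$$\frac1N\sum_{j=1}^NG_h(v_j)\le2\,\mathbb E_\mu G_h(\mu)+\frac{4n\ln N}{\sqrt N}\,Z_{h^-}.\tag{5}$$

Fix vectors satisfying both (2) and (5). This choice does not depend on the learner.

**Step 3: conclusion.** Among the histories of a given length that are consistent with the learner, $\sum_hZ_h\le1$. Sum (5) over all consistent histories and use (4). The probability that $v_J$ is exposed within $n$ rounds is at most $2/5+8n^2\ln N/\sqrt N$.

Suppose the learner plays $a$ after $h$. The probability that $h$ occurs, $J=a$, and $v_J$ has not been exposed is

$$\frac1N\mathcal L_h(v_a)\,\mathbf 1\{v_a\text{ is exposed at no prefix of }h\}\le\frac{Z_h}{\sqrt N}.$$

These probabilities sum to at most $n/\sqrt N$. So $J$ is played within $n$ rounds with probability at most $2/5+9n^2\ln N/\sqrt N\le1/2$. ∎

## Appendix B. Proof of Other Lemmas

**Proof of Lemma 3.2.** (I) The quantity $\mathbb Ee^{t(f-\mathbb Ef)}$ is convex in $f$, so we may assume that $f$ takes the values $\pm1$. One of the two values has probability $u\le q_\sigma\le e^{-2}$, and we may assume $u>0$. The inequality of Kearns and Saul (1998; see also Berend and Kontorovich, 2013) gives

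$$\ln\mathbb Ee^{t(f-\mathbb Ef)}\le\frac{(1-2u)t^2}{\ln((1-u)/u)}.$$

Since $-\ln(1-u)\le2u\ln(1/u)$, the right side is at most $t^2/\ln(1/u)\le\sigma^2t^2/2$.

(II) The case $\sigma=0$ is clear. Otherwise, let a set $E$ have mass $u\in(0,1/2]$. Chernoff's bound for $f=2\cdot\mathbf 1_E-1$ gives $u\le q_\sigma^{(1-u)^2}$. Hence

$$q_\sigma\ge u^{(1-u)^{-2}}\ge u^{1+6u}\ge ue^{-6/e}\ge u/10.$$

So every set of mass at most $1/2$ has mass at most $\bar q\le1/4$. If no atom had mass above $1/2$, adding atoms one at a time would produce a set with mass in $(1/4,1/2]$. Therefore such an atom exists, and its complement has mass at most $\bar q$.

The variance bound follows from (II) when $q_\sigma\le1/40$, and from $R^2/4\le\bar qR^2$ otherwise. ∎

**Proof of Lemma 3.3.** Let $\Lambda_i=R^{-2}I+\sum_{j<i}\phi_j\phi_j^\top$. Then $\|w_i\|_{\Lambda_i}^2\le2$, so Cauchy–Schwarz gives $\|\phi_i\|_{\Lambda_i^{-1}}^2\ge1/2$. Each step multiplies the determinant by at least $3/2$. Thus $(3/2)^N\le(1+NR^2)^d$. ∎

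**Proof of Lemma 3.4.** Let $k=\lceil12\eta^2d+10+\ln(R/\eta)\rceil$ and $m=\lceil\eta^{-2k}\rceil$, and suppose $N\ge m$. The symmetric $k$-tensors form a space of dimension at most

$$\big(e(1+d/k)\big)^k\le\big(\eta^{-2}/2\big)^k\le2^{-k}m.$$

The first $m$ pairs $(\phi_i^{\otimes k},w_i^{\otimes k})$ satisfy the hypothesis of Lemma 3.3 with norm bound $R^k$. Therefore

$$2^k\le3\ln(1+mR^{2k})\le9k\ln(R/\eta)\le9k^2,$$

which is false for $k\ge10$. Hence $N\le\eta^{-2k}$. ∎

**Proof of Lemma 4.1.** Iterating the Bellman equation gives

$$\mathbb E[V_*(s_t)-V_t]=\mathbb E\sum_{\tau\ge t}\gamma^{\tau-t}\Delta_\tau.$$

In the expected regret, $\Delta_\tau$ therefore has weight $1-\gamma^\tau$ when $\tau\le T$. This weight is at least $1/3$ for $\tau\ge H/2$. For $\tau>T$ the weight is at most $\gamma^{\tau-T-1}$, so those terms contribute at most $\mathbb E[V_*(s_{T+1})-V_{T+1}]\le H$. ∎

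**Proof of Lemma 4.2.** We use the classical margin argument for shattered sets. For each typical state $y$, choose $x_y$ with $g(x_y)=y$. Given signs $\varsigma_y$, let $f(y)=\varsigma_y$ on typical states and $f=0$ elsewhere. Then

$$\varsigma_y\langle Mf,\phi(x_y)\rangle\ge1-2\bar q-\epsilon>0\quad\text{for every typical }y.$$

Every sign pattern is realized, so the $\phi(x_y)$ are linearly independent and $S\le d$. Summing over $y$ gives $S(1-2\bar q-\epsilon)\le\rho\|\sum_y\varsigma_y\phi(x_y)\|$. For some choice of signs, the last norm is at most $\sqrt S$. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 6.1

We prove lower bounds of the following five orders:

$$\min\{T,dL\},\quad\min\{T,q^3d^2L\},\quad H\min\{qT,d\sqrt{qT}\},\quad HT\min\{q,\epsilon\sqrt d\},\quad T\min\{1,\epsilon\sqrt d\}.$$

Their sum is at least $F(d+q^3d^2)$, and only the last two lose a logarithmic factor.

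Every transition below has an atom of mass at least $1-q$, so it is $\sigma$-sub-Gaussian by Lemma 3.2(I). Put $k=\lfloor d/2\rfloor$ and $\ell=\lceil L/8\rceil$. Note that $\ell+1\le L\le H$.

**Instance 1.** There are $k$ actions. The states are a start state, a corridor of $\ell$ states, a gate, and two absorbing states.

At the start state, a uniformly random action $J$ leads to the gate. Every other action leads through the corridor and back to the start. At the gate, the odd actions lead to one absorbing state and the even actions to the other, with the assignment chosen by a fair coin. One absorbing state has reward $1$, and all other rewards are $0$.

At the start state, the features are $(\mathbf e_0+\mathbf e_a)/\sqrt2$. The gate uses two further basis vectors, and every other state uses one. The dimension is $k+\ell+5\le d$. The model is exact, with $\|Mf\|^2\le\ell+14\le\rho^2$ and $\|\theta_r\|=1$.

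Before the gate, $V_*(s_t)\ge\gamma^{\ell+2}H\ge H/16$. The learner has no information about the coin, so its conditional expected return is at most $V_*(s_t)/2$. Each step before the gate therefore contributes at least $1/32$ to the expected regret, and the other steps contribute nonnegatively.

With probability at least $1/2$, the first $\lfloor k/2\rfloor$ attempts miss $J$. Each attempt takes $\ell+1$ steps. The regret is thus $\Omega(\min\{T,dL\})$, for every $T\ge1$.

**Instance 2.** By Instance 1, we may assume that $T\ge dL$ and that $q^3d$ exceeds a large constant. Take the vectors of Lemma 3.5. Its number of rounds $n=\lfloor cq^3k^2\rfloor$ then satisfies $n\ge d\ge H$.

There is a start state with reward $0$, and two corridors of length $\ell$ that both return to it. States in the first corridor have reward $1$, and states in the second have reward $0$. At the start state, action $a$ enters the first corridor with probability

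$$p(a)=q/2+(1-q)\langle v_J,v_a\rangle,$$

and the second otherwise. By (2), $p(J)\in[1-q,1]$, and $p(a)\in[0,q]$ for $a\ne J$.

At the start state use the features $(1,v_a/2)/\sqrt2$, and give each corridor state its own basis vector. The dimension is $k+1+2\ell\le d$. The model is exact, with $\|Mf\|^2\le2\ell+34\le\rho^2$ and $\|\theta_r\|^2=\ell$.

Each visit to the start state is one round of the game in Lemma 3.5. An action $a\ne J$ has gap

$$\big(p(J)-p(a)\big)\,\gamma(1-\gamma^\ell)H\ge\ell/8.$$

Let $T_0=\min\{T,n(\ell+1)\}$, so that $T_0\ge d(\ell+1)\ge H$. At least $T_0/(4(\ell+1))$ rounds occur during $[T_0/2,T_0]$. With probability at least $1/2$, none of them plays $J$. Lemma 4.1 gives regret $\Omega(T_0)=\Omega(\min\{T,q^3d^2L\})$.

**A two-state MDP.** The next two instances share one construction. The states are $s\in\{0,1\}$, the reward is $s$, and the actions are unit vectors in $\mathbb R^k$. For a function $p$ with values in $[0,q]$, set

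$$P(1\mid s,a)=p(a)+(1-q)s,\qquad\phi(s,a)=(1,s,a)/\sqrt3.$$

Suppose $|p(a)-q/2-\langle\mu,a\rangle|\le\epsilon/2$ for some $\|\mu\|\le1$. Then the model is admissible, with $\|Mf\|^2\le27$.

The Bellman equation gives $V_*(1)-V_*(0)=1/(1-\gamma+\gamma q)\ge H/2$. Hence

$$\Delta_t\ge\frac H4\big(\max_ap(a)-p(a_t)\big).\tag{6}$$

**Instance 3.** Take the actions $\{\pm k^{-1/2}\}^k$, and draw $\mu$ uniformly from $\{\pm bk^{-1/2}\}^k$, where

$$b=\min\big\{q/4,\ (k/8)\sqrt{q/T}\big\}.$$

Let $p(a)=q/2+\langle\mu,a\rangle$. The probability of changing state always lies in $[q/4,3q/4]$, and flipping one coordinate of $\mu$ changes it by $2b/k$. The relative entropy between the two resulting laws of the first $T$ steps is at most $8T(2b/k)^2/q\le1/2$.

By Pinsker's inequality, each coordinate of $a_t$ has the wrong sign with probability at least $1/4$. So $\mathbb E\Delta_t\ge Hb/8$ by (6). Lemma 4.1 gives regret $\Omega(HbT)$, which is the third bound.

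**Instances 4 and 5.** Normalized random sign vectors provide unit vectors $v_1,\dots,v_{2T}\in\mathbb R^k$ whose pairwise inner products have absolute value at most $\omega=C\sqrt{\ln(2T)/d}$. Use them as actions, and draw $J$ uniformly.

For Instance 4, take the two-state MDP with

$$p(v_a)=q/2+b\,\mathbf 1\{a=J\},\qquad\mu=bv_J,\qquad b=\min\{q/2,\ \epsilon/(2\omega)\}.$$

For Instance 5, take a single state with features $(1,v_a)/\sqrt2$ and rewards $b'\mathbf 1\{a=J\}$, where $b'=\min\{1,\epsilon/\omega\}$.

Both instances are admissible. In both, the observations do not depend on $J$ until $J$ is played, so with probability at least $1/2$ it is not played in $T$ steps. The regrets are $\Omega(HbT)$ and $\Omega(b'T)$, which are the last two bounds. ∎

### C.2 Analysis of Algorithm 1

We first reduce regret to estimation.

**Lemma C.1.** Suppose that, with probability at least $1-1/T$, both of the following hold:

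- at most $m$ steps are ever taken at open typical states;
- at all times, every pair at a closed typical state satisfies $\hat g(x)=g(x)$ and $|\hat r(x)-r_*(x)|\le\zeta$.

Then, for every $T\ge1$,

$$\mathbb E\,\mathrm{Regret}_\gamma(T)\le m\min\{S,H\}+2\zeta T+3\bar qHT+2.$$

*Proof.* Each summand of the regret is at most $1$. The failure event therefore costs at most $1$. Steps at atypical states cost at most $1+\bar qT$ in expectation.

On the good event, let $\Gamma$ be the maximum of $(V_*-\widehat V)_+$ over typical states. This quantity vanishes at open states. At a closed state, comparison along an optimal action bounds it by $\zeta+\bar qH+\gamma\Gamma$. Hence $\Gamma\le H(\zeta+\bar qH)$.

Let $s_t$ be typical. Let $u\ge t$ be the first time at which $s_u$ is open or step $u$ deviates, allowing $u=\infty$. Until time $u$, the predictions do not change and the trajectory follows them. Thus $\widehat V(s_t)\le V_t+\zeta H+\gamma^{u-t}H$, and

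$$(1-\gamma)\big(V_*(s_t)-V_t\big)\le2\zeta+\bar qH+\gamma^{u-t}.$$

If $s_u$ is open, then $s_t,\dots,s_u$ are distinct typical states, because a repetition would confine the predicted trajectory to closed states. So $u-t<S$, and each open step is charged at most $\sum_{i<S}\gamma^i\le\min\{S,H\}$ in total.

Otherwise $\gamma^{u-t}\le\sum_{\tau\ge t}\gamma^{\tau-t}\mathbf 1\{\text{step }\tau\text{ deviates}\}$, which has expectation at most $\bar qH$. ∎

**Lemma C.2.** There is $D=\mathcal O(d\ln(d\rho T))$ such that, for $1\le n\le T$, every $n$-greedy list has length $m\le nD$ and satisfies $\ln\det(W^{-1}/\lambda)\le D$.

If moreover $\|\phi(x)\|_W^2\le1/n$, then $\sum_ic_i(x)^2\le1/n$. In that case, for $f=r_*$ and for every $f=P(y\mid\cdot)$,

$$\Big|f(x)-\sum_ic_i(x)f(x^{(i)})\Big|\le\zeta:=\epsilon(1+\sqrt D)+\frac1{100T}.$$

*Proof.* Each entry multiplies the determinant by more than $1+1/n$. Hence

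$$\frac m{2n}\le\ln\det(W^{-1}/\lambda)\le d\ln(1+m/\lambda),$$

which gives the first two claims.

Next, $\sum_ic_i(x)^2\le\|\phi(x)\|_W^2$, so $\sum_i|c_i(x)|\le\sqrt D$. The residual $\phi(x)-\sum_ic_i(x)\phi_i=\lambda W\phi(x)$ has norm at most $\sqrt\lambda$. Finally, each $f$ in question is within $\epsilon$ of a linear function whose coefficient vector has norm at most $\rho$. ∎

In the next two lemmas, assume that $q=q_\sigma\le1/400$ and $\zeta\le1/20$. Then $\bar q\le1/40$, $\epsilon\le1/40$ and $\epsilon\sqrt d=\mathcal O(1)$. Lemma 4.2 gives $S\le\min\{4\rho^2,d\}$. We may also assume that the chosen $n$ is at most $T$, since otherwise the regret bound we derive exceeds $T$.

**Lemma C.3.** The pooled estimator satisfies the hypothesis of Lemma C.1 with $m=\widetilde{\mathcal O}(d+qd^2)$.

*Proof.* Let $\eta_i=\mathbf e_{y_i}-P(\cdot\mid x^{(i)})$. Then $\|\eta_i\|^2\le2$ and $\mathbb E_i\|\eta_i\|^2\le2\bar q$. Let $W_i$ be computed from the first $i$ entries, and define

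$$Z_i=\sum_{j\le i}\phi_j\eta_j^\top,\qquad U_i=\mathrm{tr}(Z_i^\top W_iZ_i),\qquad h_i=\|\phi_i\|_{W_i}^2,\qquad u_i=Z_{i-1}^\top W_i\phi_i.$$

We use the standard recursion for least-squares errors. The Sherman–Morrison formula gives

$$U_i=U_{i-1}-\frac{\|u_i\|^2}{1-h_i}+2\langle u_i,\eta_i\rangle+h_i\|\eta_i\|^2.$$

The coordinates of $u_i$ lie in an interval of length $\sqrt2\|u_i\|$, so Hoeffding's lemma gives $\mathbb E_ie^{2\langle u_i,\eta_i\rangle}\le e^{\|u_i\|^2}$. By Ville's inequality, with probability at least $1-1/(2T)$, all partial sums of $2\langle u_i,\eta_i\rangle-\|u_i\|^2$ are at most $\ln(2T)$.

Also $\sum_ih_i\le-\sum_i\ln(1-h_i)\le D$. Apply Fact 3.1(I) to $h_i\|\eta_i\|^2/2$. With probability at least $1-1/T$ in total,

$$U_i\le U:=4\bar qD+3\ln(2T)\quad\text{for all }i.$$

Take $n=\lceil100U\rceil$. At a closed state, $\|\sum_ic_i(x)\eta_i\|\le\sqrt{U/n}\le1/10$. With Lemma C.2, every transition probability is estimated to within $1/5$. Hence $\hat g(x)=g(x)$. The number of open steps is at most $nD$. ∎

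**Lemma C.4.** The local estimator satisfies the hypothesis of Lemma C.1 with $m=\widetilde{\mathcal O}(\rho^2(d+q^3d^2))$.

*Proof.* Fix a typical state $s$. We may draw the $n$ successors of each entry of its list in advance, independently. By Hoeffding's inequality, all the modes $\hat y_i$ are the typical successors except with probability $De^{-cn}$.

*One guess.* Fix $x=(s,a)$, and suppose the modes are right. The coefficients in the first sum of (3) have total absolute value at most $1/(20\bar q)$. Replacing each $\mathbf e_{\hat y_i}$ by $P(\cdot\mid x^{(i)})$ therefore changes every coordinate by at most $1/20$. When $q=0$ there is no change.

After centering, the second sum consists of independent vectors of norm at most $b=30\bar q/n$, with total second moment at most $v=2\bar q/n$. Bernstein's inequality in Hilbert space (Pinelis, 1994) states that such a sum has norm at least $t$ with probability at most

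$$2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

Take $t=1/10$ and use Lemma C.2. Outside a further event of probability $2e^{-cn/q}$, the vector (3) is within $1/5$ of $P(\cdot\mid x)$ in every coordinate, and the guess is right.

*Few guesses are consulted.* Run the elimination procedure with the true successors in place of the guesses. It consults a deterministic sequence of pairs $x'_1,\dots,x'_N$. If the guesses at these pairs are right, the actual run is identical and outputs $g(s,\cdot)$.

For each $i$, some admissible MDP has a typical-successor map that agrees with $g$ at $x'_1,\dots,x'_{i-1}$ and disagrees at $x'_i$. Let $M_i$ be its operator, and set

$$w_i=2(M-M_i)\mathbf 1_{\{g(x'_i)\}}.$$

Then $\|w_i\|\le4\rho$, and

$$\langle w_i,\phi(x'_i)\rangle\ge2(1-2\bar q-2\epsilon)\ge1,\qquad|\langle w_i,\phi(x'_j)\rangle|\le2\bar q+4\epsilon\quad(j<i).$$

Lemma 3.4 with $\eta=\max\{2\bar q+4\epsilon,\ 1/(4\sqrt d)\}$ gives $\ln N=\widetilde{\mathcal O}(1+q^2d)$.

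A union bound over these pairs and over the typical states shows that $n=\widetilde{\mathcal O}(1+q^3d)$ suffices. At most $SDn$ steps are taken at open typical states. ∎

### C.3 Analysis of Algorithm 2

Let $e_\theta=Q_\theta-r_*-\gamma PV_\theta$, so that $e_\theta(x_t)$ is the conditional mean of $\delta_t$. We need two roundings to the net.

- Rounding $\theta_r+\gamma MV_*$ gives $\theta^\circ\in\Theta$ with $\|Q_{\theta^\circ}-Q_*\|_\infty\le2\xi$. Hence $\|e_{\theta^\circ}\|_\infty\le4\xi$.
- For $\theta\in\Theta$, rounding $\theta-\theta_r-\gamma MV_\theta$ gives $w_\theta\in\mathcal W$ with $\|e_\theta-Q_{w_\theta}\|_\infty\le3\xi$.

The function $\psi$ is convex and satisfies $\psi(0)=0$ and $(\psi')^2\le2\psi/B$. Moreover, $y\mapsto\psi(\sqrt y)$ is concave and increasing.

**Lemma C.5.** With probability at least $1-1/(2T)$, for all $(\theta,w)\in\Theta\times\mathcal W$ and at the end of every episode,

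$$\Big|\sum_tb_t\big(\delta_t-e_\theta(x_t)\big)\Big|+4\xi\sum_t|b_t|\le\Psi/4+\beta.$$

*Proof.* The weight $b_t$ is determined before $s_{t+1}$ is drawn. Let $v_t$ be the conditional variance of $\delta_t$. We claim that

$$\sum_tb_t^2v_t\le320H\Psi+32H^2\iota.\tag{7}$$

If $q=q_\sigma$, Lemma 3.2 gives $v_t\le160B$. Hence $b_t^2v_t\le320\psi(z_t)\le320H\alpha_t\psi(z_t)$, which proves (7).

Otherwise $B=H$. The variables $y_t=b_t^2\delta_t^2/(16H^2)$ lie in $[0,1]$, and $y_t\le b_t^2\alpha_t\le2\alpha_t\psi(z_t)/H$. Since $b_t^2v_t\le16H^2\mathbb E_ty_t$, Fact 3.1(II) gives (7) with probability at least $1-e^{-\iota}$.

Now apply Fact 3.1(III) with both signs and $\kappa=1/(2560H)$. By (7), the first term in the lemma is at most $\Psi/8+2561H\iota$. For the second term,

$$4\xi|b_t|\le\frac{Bb_t^2}{16H}+\frac{64\xi^2H}B\le\frac{\alpha_t\psi(z_t)}8+\frac{64\xi^2H}B.$$

The total failure probability is at most $3|\mathcal N|^2e^{-\iota}=1/(2T)$. ∎

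**Lemma C.6.** With probability at least $1-1/T$, at the start of every episode $k$, the vector $\theta^\circ$ is plausible and $w_{\theta_k}\in\mathcal W_k$.

*Proof.* Put $U=H-V_*$. The Bellman equation gives $PU(x_t)\ge U(s_t)-1$. Hence

$$\mathrm{Var}\big(V_*(s_{t+1})\mid x_t\big)\le\gamma PU^2(x_t)-U(s_t)^2+3H.$$

By telescoping, the expected discounted sum of these variances is at most $3H^2$, from any state and under any policy.

For $\theta^\circ$, the temporal difference is within $4\xi$ of $\gamma(PV_*(x_t)-V_*(s_{t+1}))$. So, from any time in an episode, the remaining sum of $\delta_t^2$ has conditional expectation at most $6H^2+32H\le22H^2$. The remaining sum of $\alpha_t$ then has conditional expectation at most $1+1+22/16\le4$.

By Markov's inequality, that remaining sum exceeds $8$ with probability at most $1/2$. Each term is at most $1$, so iterating shows that the sum over an episode exceeds $9m$ with probability at most $2^{-m}$. Thus $\theta^\circ$ passes the first plausibility test in all episodes with probability at least $1-1/(2T)$. On the event of Lemma C.5, it also passes the second.

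Now let $\theta$ be plausible, and take $w=w_\theta$. Convexity of $\psi$ gives

$$b_tQ_w(x_t)=\psi'(z_t)\big(z_t-(1-\alpha_{t-1})z_{t-1}\big)\ge\psi(z_t)-(1-\alpha_{t-1})\psi(z_{t-1}).$$

Sum over the completed episodes, then use the second plausibility test and Lemma C.5:

$$\Psi\le\sum_tb_tQ_w(x_t)\le\Psi/2+2\beta.$$

Hence $\Psi\le4\beta$.

The trace recursion also gives $\langle w,\Phi_j\rangle=\sum_{t\in I_j}\alpha_tz_t$, and these weights sum to at most $A$. By concavity of $\psi(\sqrt\cdot\,)$ and then Jensen's inequality,

$$\psi(\langle w,\Phi_j\rangle)\le A^2\,\psi\big(\langle w,\Phi_j\rangle/A\big)\le A\sum_{t\in I_j}\alpha_t\psi(z_t).$$

Summing over $j<k$ shows that $w_\theta\in\mathcal W_k$. ∎

**Lemma C.7.** Let $Y_k=\max_{w\in\mathcal W_k}|\langle w,\Phi_k\rangle|$. Then

$$\mathbb E\sum_kY_k=\widetilde{\mathcal O}\Big(d\beta+\sqrt{dB\beta T/H}\Big).$$

*Proof.* Fix $\tau\in[1/(2T),H]$. Consider the episodes with $Y_k\ge\tau$, together with maximizers $w_k$. Place them in order into $1+\lfloor4A\beta/\psi(\tau)\rfloor$ buckets, as follows.

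Since $w_k\in\mathcal W_k$, the earlier members $j$ of some bucket satisfy $\sum_j\psi(\langle w_k,\Phi_j\rangle)<\psi(\tau)$. Subadditivity of $\psi(\sqrt\cdot\,)$ then gives $\sum_j\langle w_k,\Phi_j\rangle^2\le\tau^2$. Place $k$ in that bucket.

Lemma 3.3, applied to $\Phi_k/T$ and $Tw_k/\tau$, shows that each bucket has $\widetilde{\mathcal O}(d)$ members. Therefore

$$\#\{k:Y_k\ge\tau\}=\widetilde{\mathcal O}\big(d(1+\beta/\tau+B\beta/\tau^2)\big).\tag{8}$$

The stopping rule ensures $Y_k\le7H$. By (8), the episodes with $Y_k\ge H$ contribute $\widetilde{\mathcal O}(d\beta)$.

Every other episode ends on heads or at time $T$, so the number $K_0$ of such episodes has mean at most $2T/H$. Those with $Y_k\in[\tau,2\tau)$ contribute at most $2\tau$ times the smaller of $K_0$ and (8), which is $\widetilde{\mathcal O}(d\beta+\sqrt{dB\beta K_0})$. Those with $Y_k<1/T$ contribute at most $1$. Sum over dyadic $\tau$ and take expectations. ∎

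**Lemma C.8.** Algorithm 2 has expected regret $\widetilde{\mathcal O}(dH\sqrt{qT}+\epsilon\sqrt d\,HT)$.

*Proof.* Let episode $k$ start at $s$, and write $\mathbb E_k$ for expectation given the history at that time. If $\pi_k$ ran until heads, its expected sum of gaps would be $(V_*-V^{\pi_k})(s)$. Ending earlier can only reduce this sum.

Suppose the conclusions of Lemma C.6 hold at the start of the episode. Optimism gives $V_*(s)\le V_{\theta_k}(s)+2\xi$. The function $E=V_{\theta_k}-V^{\pi_k}$ is at most $2H$, and along $\pi_k$ it satisfies $E(s_t)=e_{\theta_k}(x_t)+\gamma PE(x_t)$. Unrolling this identity over the episode gives

$$(V_*-V^{\pi_k})(s)\le2\xi+\mathbb E_k\Big[Y_k+3\xi|I_k|+2H\,\mathbf 1\{\text{the episode ends on tails}\}\Big].$$

An episode that ends on tails is the last one or has $Y_k\ge H$. The episodes in which the conclusions of Lemma C.6 fail contribute at most $HT\cdot T^{-1}$ in expectation. Hence

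$$\mathbb E\sum_{t\le T}\Delta_t\le5\xi T+3\,\mathbb E\sum_kY_k+3H.$$

We have $\beta=\widetilde{\mathcal O}(dH+\epsilon^2HT/q)$. Lemmas 4.1 and C.7 therefore bound the expected regret by

$$\widetilde{\mathcal O}\Big(d^2H+d\epsilon^2HT/q+dH\sqrt{qT}+\epsilon\sqrt d\,HT\Big).$$

Since $qT\ge d^2$ and $\epsilon\sqrt d\le q$, the last two terms dominate the first two. ∎

### C.4 Proof of Theorem 6.2 and the Corollaries

**Proof of Theorem 6.2.** First suppose that $qT\ge d^2$ and $\epsilon\sqrt d\le q$. Replace $\epsilon$ by $\max\{\epsilon,1/(\sqrt d\,T)\}$. This preserves both conditions and adds at most $H$ to the bound of Lemma C.8. That lemma proves the claim in this case.

Otherwise, the inner minimum in $F$ equals $qT$. If $q=1/H$, $q>1/400$ or $\zeta>1/20$, then $F=\widetilde\Omega(T)$ and there is nothing to prove.

In the remaining case, run Algorithm 1 with the better of its two estimators. Lemma 4.2 gives $\min\{S,H\}\le4L$. Lemmas C.1 to C.4 then bound the expected regret by

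$$\widetilde{\mathcal O}\Big(L\min\{d+qd^2,\ \rho^2(d+q^3d^2)\}+\epsilon\sqrt d\,T+qHT\Big).\qquad∎$$

**Proof of Corollary 6.4.** The lower bound is Instance 1. For the upper bound, run Algorithm 1 and call a state open when one of its features lies outside the span of those already sampled. At an open state, request such a pair.

There are at most $d$ open steps. By linearity, the samples determine the reward and the successor of every pair at a closed state. Lemmas 4.2 and C.1 bound the regret by $dL+2$. ∎

**Proof of Corollary 6.5.** Here $q=\Theta(1/H)$. If $qT<d^2$, Theorem 6.1 gives $\mathfrak R=\widetilde\Theta(T)$, as claimed. Otherwise $T\ge d^2$, so Corollary 6.3 applies. In that case $(d+q^3d^2)L\le2d^2H=\mathcal O(d\sqrt{HT})$, and $F$ reduces to the stated expression. ∎
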